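\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pdgp}{\phi^{\dagger}\phi}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Rin}{R_{\rm in}}
\newcommand{\Rout}{R_{\rm out}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}~~}

\begin{document}

\begin{center}
{\large\bf AN ELEMENTARY PROOF OF THE SINGLE RING THEOREM\\[2pt]
FOR UNITARILY INVARIANT COMPLEX MATRICES}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Single Ring Theorem concerns complex $N\times N$ matrices $\phi$ with
weight $e^{-N{\rm tr}V(\pdgp)}$, where $V$ is a confining polynomial. It says
that their limiting eigenvalue distribution fills a disk or a single annulus.
We give a short proof of this theorem, together with the master equation of
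Feinberg and Zee and the formulas of Feinberg, Scalettar and Zee for the radii
and the edge densities. The main step is an elementary two-sided estimate of
$|\det(z-\phi)|$ at finite $N$. Its lower half comes from Newton's theorem on
the potential of a spherical shell. No free probability, loop equations or
local laws are used. We need only that the law of $\phi$ is invariant under
left multiplication by unitary matrices, and that the eigenvalue distribution
of $\pdgp$ converges weakly to a non-random probability measure. For
polynomial $V$ this convergence is a classical fact about hermitean matrices,
which we quote.
\end{abstract}

\section{Introduction}

Let $V$ be a non-constant real polynomial with positive leading coefficient,
and draw a complex $N\times N$ matrix $\phi$ from the distribution
\begin{equation}\label{prob}
P(\phi)=\frac1Z\,e^{-N{\rm tr}V(\pdgp)} .
\end{equation}
When $V$ has several wells, the eigenvalues of $\pdgp$ may occupy several
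intervals. Feinberg and Zee \cite{FZ} found, by summing planar diagrams, that
the limiting eigenvalue distribution of $\phi$ itself nevertheless fills just
one disk or one annulus. Feinberg, Scalettar and Zee \cite{FSZ} then expressed
the radii of this ring, and the density at its edges, through moments of
$\pdgp$.

The first rigorous proof is due to Guionnet, Krishnapur and Zeitouni
\cite{GKZ}. It follows Girko's hermitization scheme \cite{Girko} and has three
substantial parts. The singular values of $z-\phi$ are controlled down to a
polynomially small scale by Schwinger--Dyson equations and concentration on
$U(N)$. The smallest singular value is bounded separately. The shape of the
limit is then taken from the computation by Haagerup and Larsen \cite{HL} of
the Brown measure of an $R$-diagonal operator. For general unitarily invariant
ensembles \cite{GKZ} needed technical hypotheses. Rudelson and Vershynin
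\cite{RV} removed the one on the smallest singular value. Ho and Zhong
\cite{HZ}, using the local law of Bao, Erd\H{o}s and Schnelli \cite{BES},
removed the remaining regularity hypothesis for matrices of bounded norm. All
the complete proofs that we know follow this scheme.

Fyodorov and Khoruzhenko \cite{FK} suggested a more direct route. They
computed $\E|\det(z-\phi)|^2$ and observed that it gives the density of
\cite{FZ}, provided that the logarithm and the average can be interchanged at
large $N$. They left this interchange open. Han and Song \cite{HS} have
recently justified the analogous interchange for matrices with independent
entries, by a fourth moment estimate and concentration.

In this paper we complete the route of \cite{FK} by proving the missing lower
bound on the determinant. One would like to use $\E|\det(z-\phi)|^{-2}$, but
this average diverges inside the ring \cite{FK}. Our observation is that the
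divergence disappears when one column of $z-\phi$ is deleted. The inverse Gram
determinant of the other columns is exactly an average of the Newtonian
potential in $\R^{2N}$, and Newton's theorem bounds it by the right quantity.
The deleted column is restored by averaging over a single phase. That
averaging is borrowed from the fractional moment method of localization theory
\cite{AM}, in its version for unitary operators \cite{Joye}.

To state the result, let $\lambda_i$ be the eigenvalues of $\phi$, let
$\sigma_i$ be those of $\pdgp$, and put
\[
L_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i},\qquad
\mu_N=\frac1N\sum_{i=1}^N\delta_{\sigma_i}.
\]
We call $\phi$ {\em invariant} if $W\phi$ has the same law as $\phi$ for every
fixed $W\in U(N)$. The symbol $\E$ denotes expectation. Brackets
$\av{\,\cdot\,}$ denote integration over $\sigma$ against a probability
measure $\mu$ on $[0,\infty)$. We set
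\begin{equation}\label{radii}
F(w)=\av{\frac1{w-\sigma}},\qquad
\Rout^2=\av{\sigma},\qquad
\frac1{\Rin^2}=\av{\frac1\sigma},
\end{equation}
with the conventions $1/0=\infty$ and $1/\infty=0$.

\medskip
\noindent{\bf Single Ring Theorem.} {\em For each $N$ let $\phi$ be an
invariant complex $N\times N$ random matrix. Suppose that $\mu_N$ converges
weakly, either almost surely or in probability, to a non-random probability
measure $\mu$ on $[0,\infty)$.
\begin{enumerate}
\item[(i)] $L_N$ converges weakly, in the same sense, to a rotation invariant
probability measure $\nu_\mu$. The averaged distribution $\E L_N$ has the same
limit. The support of $\nu_\mu$ is exactly
$\{z\in\C:\ \Rin\le|z|\le\Rout\}$.
\item[(ii)] Suppose that $\mu$ is not a point mass. Then $\Rin<\Rout$, and
$\gamma(r)=\nu_\mu\{|z|\le r\}$ is continuous on $[0,\infty)$, with
$\gamma(0)=\mu\{0\}$. For $\Rin<r<\Rout$ it is the only root in $(0,1)$ of the
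master equation
\begin{equation}\label{master}
wF(w)=\gamma,\qquad w=\frac{\gamma r^2}{\gamma-1},
\end{equation}
and the radial density $\rho(r)=\gamma'(r)/r$ is continuous and strictly
positive there.
\item[(iii)] Suppose again that $\mu$ is not a point mass. The limits of
$\rho$ from within the ring are
\begin{equation}\label{edges}
\rho(\Rout)=\frac{2\Rout^2}{\av{\sigma^2}-\av{\sigma}^2},\qquad
\rho(\Rin)=\frac{2\Rin^{-6}}{\av{\sigma^{-2}}-\av{\sigma^{-1}}^2}.
\end{equation}
The first formula holds if $\Rout<\infty$ and the second if $\Rin>0$. An
infinite denominator gives the value $0$.
\end{enumerate}}

The ensemble (\ref{prob}) satisfies the hypotheses, and its $\mu$ has compact
support and no atoms. Its eigenvalue distribution therefore fills a disk if
$\av{1/\sigma}=\infty$ and an annulus otherwise, however many intervals carry
$\mu$. As in \cite{FZ,FSZ}, the theorem describes the limiting density of
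complex matrices. We do not treat individual outlying eigenvalues \cite{GZ} or
the real orthogonal variant considered in \cite{GKZ}.

Section 2 contains the determinant estimate. In Section 3 we construct
$\nu_\mu$ and obtain its support, (ii) and (iii) by calculus. In Section 4 we
combine the two sections to prove the convergence in (i), with an explicit
error bound at finite $N$. Section 5 is not part of the proof: it illustrates
the result on the disk-annulus transition. The Appendix states the classical
facts about $\pdgp$ that place (\ref{prob}) under the theorem. They are the
only results of random matrix theory that we use without proof.

\section{The Determinant at Fixed Singular Values}

Let $\phi$ be invariant, $N\ge2$, and $r=|z|>0$. Define
\begin{equation}\label{D}
D(r)=\max_{0\le t\le1}\ \prod_{j=1}^N\bigl(tr^2+(1-t)\sigma_j\bigr),\qquad
X(z)=\log\frac{|\det(z-\phi)|^2}{D(r)} .
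\end{equation}
We shall prove that
\begin{equation}\label{key}
\E\,e^{|X(z)|/5}\le 8N^2 ,
\end{equation}
with no assumption on the $\sigma_j$.

By invariance we may replace $\phi$ by $U'\phi$, where $U'$ is an independent
Haar unitary. Condition on $\phi$ and write $\phi=W_1\Lambda W_2$, with
$W_1,W_2$ unitary and
$\Lambda={\rm diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_N})$. Then $U'\phi$ is
unitarily conjugate to $(W_2U'W_1)\Lambda$, and $W_2U'W_1$ is Haar
distributed. So it is enough to prove (\ref{key}) for
\[
\phi=U\Lambda,\qquad U\ \mbox{Haar distributed},\quad \Lambda\ \mbox{fixed}.
\]
Fix a maximizer $t$ in (\ref{D}) and put $q_j=tr^2+(1-t)\sigma_j$. Then
$D=q_1\cdots q_N\ge r^{2N}$, so every $q_j$ is positive. The matrix
$M=z-\phi$ is almost surely invertible. Indeed, $e^{i\theta}\phi$ has the law
of $\phi$, and $\det(z-e^{i\theta}\phi)$ vanishes for at most $N$ values of
$e^{i\theta}$.

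\step{A. The upper bound.}
This step is the second moment formula of \cite{FK}, whose short proof we
include. Expanding in the principal minors $\det U_J$, we have
\[
\det M=\sum_{J\subset\{1,\dots,N\}}(-1)^{|J|}z^{N-|J|}\det U_J
\prod_{j\in J}\sqrt{\sigma_j}.
\]
Multiplying the columns of $U$ by independent uniform phases shows that
different terms are orthogonal. Let $|J|=k$. The $\binom Nk$ minors of order
$k$ in the columns $J$ of $U$ have identically distributed moduli, and their
squared moduli add up to $1$ by the Cauchy--Binet formula. Hence
\[
\E|\det U_J|^2=\binom Nk^{-1}=(N+1)\int_0^1s^{N-k}(1-s)^k\,ds .
\]
Summing over $J$ gives
\begin{equation}\label{upper}
\E|\det M|^2=(N+1)\int_0^1\prod_{j=1}^N\bigl(sr^2+(1-s)\sigma_j\bigr)\,ds
\le(N+1)D .
\end{equation}

\step{B. The lower bound for $N-1$ columns.}
We use two classical averages over spheres. First, if $K$ is a positive
semidefinite $n\times n$ matrix and $v$ is uniform on the unit sphere of
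$\C^n$, then
\begin{equation}\label{sphere}
\frac1{\det K}=\E_v\,(v^\dagger Kv)^{-n}.
\end{equation}
For $K>0$ this is the Gaussian integral
$\int_{\C^n}e^{-x^\dagger Kx}dx=\pi^n/\det K$ in polar coordinates; the
constant is fixed by $K=1$. For singular $K$ both sides are infinite, by
monotone convergence.

Second, let $d\ge3$, $0\ne x\in\R^d$, and let $y$ be uniform on the sphere
$|y|=s$, where $s\ge0$. Newton's theorem gives
\begin{equation}\label{newton}
\E_y\,|x-y|^{-(d-2)}\le\max(|x|,s)^{-(d-2)} .
\end{equation}
For $s<|x|$ this is an equality, by the mean value property of harmonic
functions. The left side is symmetric in $|x|$ and $s$, which covers $s>|x|$.
Fatou's lemma covers $s=|x|$.

Now put $n=N-1$, and let $B$ be the $N\times n$ matrix of the first $n$ columns
of $M$. View a unit vector $v\in\C^n$ as a vector of $\C^N$ with last
coordinate zero. Then $Bv=zv-U\Lambda v$. For fixed $v$, the vector
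$U\Lambda v$ is uniform on the sphere of radius $|\Lambda v|$ in $\R^{2N}$.
Since $2n=d-2$ for $d=2N$, the exponents in (\ref{sphere}) and (\ref{newton})
agree. By Tonelli's theorem,
\begin{align}
\E\,\frac1{\det B^\dagger B}
&=\E_v\,\E_U\,|zv-U\Lambda v|^{-2n}\notag\\
&\le\E_v\,\max\bigl(r^2,|\Lambda v|^2\bigr)^{-n}\notag\\
&\le\E_v\,\bigl(tr^2+(1-t)|\Lambda v|^2\bigr)^{-n}
=\frac1{q_1\cdots q_{N-1}} .\label{lower}
\end{align}
The last equality is (\ref{sphere}) with $K={\rm diag}(q_1,\dots,q_{N-1})$.

\step{C. Averaging over one phase.}
To restore the last column we need a crude bound on $S=zM^{-1}$. We first show
that
\begin{equation}\label{phase}
\E\,|v^\dagger Sv|^{1/2}\le2\qquad\mbox{for every unit vector }v\in\C^N .
\end{equation}
Work in an orthonormal basis whose first vector is $v$. The matrix $\phi$ is
invariant in this basis too, so we may multiply its first row by an
independent uniform phase $e^{i\theta}$. Expansion along that row gives
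$\det(1-\phi/z)=a-be^{i\theta}$, where $a$ is the $(1,1)$ cofactor and neither
$a$ nor $b$ depends on $\theta$. By Cramer's rule,
$v^\dagger Sv=a/(a-be^{i\theta})$. This vanishes if $a=0$. Otherwise write
$b/a=|b/a|e^{i\alpha}$. The distance from $1$ to the line
$e^{i(\theta+\alpha)}\R$ is $|\sin(\theta+\alpha)|$, so
\[
|v^\dagger Sv|\le\frac1{|\sin(\theta+\alpha)|}.
\]
Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, the average of
$|\sin\theta|^{-1/2}$ is at most $\int_0^1u^{-1/2}du=2$. This proves
(\ref{phase}).

Return to the standard basis $e_1,\dots,e_N$. For $j\ne k$, polarization gives
\[
S_{jk}=\frac12\sum_{\omega^4=1}\bar\omega\,v_\omega^\dagger Sv_\omega,\qquad
v_\omega=\frac{e_j+\omega e_k}{\sqrt2}.
\]
The square root is subadditive, so $\E|S_{jk}|^{1/2}\le4\sqrt2<6$ for all
$j,k$. The operator norm satisfies $\|S\|\le\sum_{j,k}|S_{jk}|$, and therefore
\begin{equation}\label{norm}
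\E\,(1+\|S\|)^{1/2}\le1+6N^2\le7N^2 .
\end{equation}

\step{D. The last column.}
Let $\xi$ be the last row of $M^{-1}$. Up to sign, its entries are the maximal
minors of $B$ divided by $\det M$. The Cauchy--Binet formula thus gives
\[
\det B^\dagger B=|\det M|^2\,|\xi|^2 .
\]
The last rows of the identities $zM^{-1}=S$ and
$\Lambda M^{-1}=U^\dagger(S-1)$ show that $r|\xi|$ and $\sqrt{\sigma_N}\,|\xi|$
are both at most $1+\|S\|$. Hence $q_N|\xi|^2\le(1+\|S\|)^2$, and
\[
e^{-X}=\frac{q_1\cdots q_N}{|\det M|^2}\le Y\,(1+\|S\|)^2,\qquad
Y=\frac{q_1\cdots q_{N-1}}{\det B^\dagger B}.
\]
By (\ref{lower}), $\E Y\le1$. H\"older's inequality and (\ref{norm}) give
\[
\E\,e^{-X/5}\le(\E Y)^{1/5}\bigl(\E(1+\|S\|)^{1/2}\bigr)^{4/5}\le7N^2 .
\]
By (\ref{upper}) and Jensen's inequality, $\E e^{X/5}\le(N+1)^{1/5}\le N^2$.
Adding the two bounds proves (\ref{key}).

In particular, at fixed singular values $\E\log|\det M|^2$ and
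$\log\E|\det M|^2$ differ by $O(\log N)$, uniformly in $z\neq0$ and $\Lambda$.

\section{The Ring and Its Edges}

The maximizer in (\ref{D}) will turn out to be the integrated density of
eigenvalues. In this section we study it for an arbitrary probability measure
$\mu$ on $[0,\infty)$. For $0<t<1$ and $r>0$ put
\begin{equation}\label{H}
Q=tr^2+(1-t)\sigma,\qquad H(t,r)=\av{\frac{r^2-\sigma}{Q}} .
\end{equation}
The integrand is $\partial_t\log Q$. It is continuous in $\sigma$ and lies
between $-1/(1-t)$ and $1/t$. So $H(t,r)$ is finite, and it is continuous in
$\mu$ for weak convergence. We also have
\begin{equation}\label{dH}
\frac{\partial H}{\partial t}=-\av{\frac{(r^2-\sigma)^2}{Q^2}}\le0,\qquad
\frac{\partial H}{\partial r^2}=\av{\frac{\sigma}{Q^2}}\ge0 ,
\end{equation}
since these integrands are bounded in $\sigma$, locally uniformly in $(t,r)$.
The first inequality is strict unless $\mu=\delta_{r^2}$, and the second is
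strict unless $\mu=\delta_0$.

\step{A. The measure $\nu_\mu$.}
Define the non-decreasing function
\begin{equation}\label{gamma}
\gamma(r)=\sup\{t\in(0,1):\ H(t,r)\ge0\},\qquad \sup\emptyset=0 .
\end{equation}
If $\mu\ne\delta_{r^2}$, then $H(t,r)>0$ for $t<\gamma(r)$ and $H(t,r)<0$ for
$t>\gamma(r)$. At fixed $t$, each of these strict inequalities survives a
small change of $r$ or of $\mu$. Hence $\gamma(r)$ is continuous in $r$, and
also in $\mu$, wherever $\mu\ne\delta_{r^2}$.

The same reasoning applies at the ends of the range of $r$. As $r\to\infty$ we
have $H\to1/t$, so $\gamma\to1$. As $r\to0$ we have
$H\to(\mu\{0\}-t)/(t(1-t))$, so $\gamma\to\mu\{0\}$; we take this as
$\gamma(0)$. For a point mass $\mu=\delta_c$, (\ref{gamma}) gives $\gamma=0$
for $r^2<c$ and $\gamma=1$ for $r^2\ge c$.

Thus $\gamma$ is always a distribution function. We {\em define} $\nu_\mu$ as
the rotation invariant probability measure with
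$\nu_\mu\{|z|\le r\}=\gamma(r)$. Continuity of $\gamma(r)$ at a given $\mu$
fails for at most one $r>0$, so
\begin{equation}\label{cont}
\mu_N\to\mu\ \mbox{ weakly}\quad\Longrightarrow\quad
\nu_{\mu_N}\to\nu_\mu\ \mbox{ weakly}.
\end{equation}

\step{B. There is only one ring.}
If $\mu=\delta_c$, then $\nu_\mu$ is uniform on the circle of radius
$\sqrt c=\Rin=\Rout$. For the rest of this section suppose that $\mu$ is not a
point mass. Then both inequalities in (\ref{dH}) are strict, and $\Rin<\Rout$
by the Cauchy--Schwarz inequality. Monotone convergence gives
\[
H(0+,r)=r^2\av{\frac1\sigma}-1,\qquad
H(1-,r)=1-\frac{\av{\sigma}}{r^2}.
\]
Therefore $\gamma(r)=0$ for $0<r\le\Rin$ and $\gamma(r)=1$ for $r\ge\Rout$.
For $\Rin<r<\Rout$, $\gamma(r)$ is the only zero of $H(\cdot,r)$ in $(0,1)$.
With $w=tr^2/(t-1)$ we have the identity
\begin{equation}\label{ident}
wF(w)=\av{\frac{tr^2}{Q}}=t+t(1-t)H(t,r),
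\end{equation}
so $H=0$ is the master equation (\ref{master}). The implicit function theorem
and (\ref{dH}) show that $\gamma$ is continuously differentiable between the
two radii, with
\begin{equation}\label{rho}
\rho(r)=2\frac{d\gamma}{dr^2}
=\frac{2\av{\sigma/Q^2}}{\av{(r^2-\sigma)^2/Q^2}}>0,\qquad
Q=\gamma r^2+(1-\gamma)\sigma .
\end{equation}
So there is no gap between $\Rin$ and $\Rout$. This proves (ii) and identifies
the support of $\nu_\mu$.

\step{C. The density at the edges.}
Let $r\uparrow\Rout<\infty$. Then $\gamma\to1$, so $Q\to\Rout^2$ for each
$\sigma$, and $Q\ge\gamma r^2$ stays bounded away from zero. Let instead
$r\downarrow\Rin>0$. Then $\gamma\to0$, so $Q\to\sigma$, and eventually
$Q\ge\sigma/2$. Passing to the limit in (\ref{rho}), we find
\[
\rho(\Rout)=\frac{2\av{\sigma}}{\av{(\Rout^2-\sigma)^2}},\qquad
\rho(\Rin)=\frac{2\av{\sigma^{-1}}}{\Rin^4\av{(\sigma^{-1}-\Rin^{-2})^2}} .
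\]
The numerator of (\ref{rho}) converges by dominated convergence. So does the
denominator if its stated limit is finite; otherwise it tends to infinity by
Fatou's lemma. In view of (\ref{radii}), these are the formulas (\ref{edges}).
This proves (iii).

\section{Convergence of the Eigenvalue Distribution}

Let $f$ be a real $C^2$ function on $\C$ with compact support, not identically
zero. Green's formula gives
\begin{equation}\label{green}
\sum_{i=1}^Nf(\lambda_i)
=\frac1{4\pi}\int\Delta f(z)\,\log|\det(z-\phi)|^2\,d^2z .
\end{equation}
We first show that $D$ is related to $N\nu_{\mu_N}$ in the same way.

\step{A. The potential of $\nu_{\mu_N}$.}
Apply Section 3 to the measure $\mu_N$, and put
\[
h(r)=\frac1N\log D(r)=\max_{0\le t\le1}\av{\log Q}.
\]
Since $\partial_t\av{\log Q}=H$, the maximum is attained at $t=\gamma(r)$.
There $Q>0$ on the support of $\mu_N$, because $D\ge r^{2N}$. The function
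$p(\sigma)=\gamma r^2/Q$ takes values in $[0,1]$ and satisfies
$\av{p}=\gamma$. This follows from (\ref{ident}) if $0<\gamma<1$, and is
immediate if $\gamma$ is $0$ or $1$. Now use $t=\gamma(r)$ as a trial value at
another radius $s>0$. By concavity of the logarithm,
\[
h(s)-h(r)\ge\av{\log\Bigl(p\,\frac{s^2}{r^2}+1-p\Bigr)}
\ge2\gamma(r)\log\frac sr .
\]
Exchanging $r$ and $s$, we see that the difference quotient of $h$ with
respect to $\log r$ lies between $2\gamma(r)$ and $2\gamma(s)$. Hence $h$ is a
Lipschitz function of $\log r$, and $rh'(r)=2\gamma(r)$ almost everywhere.

Let $\bar f(r)$ be the average of $f$ over the circle $|z|=r$. Integration by
parts gives
\begin{equation}\label{pot}
\frac1{4\pi}\int\Delta f(z)\,h(|z|)\,d^2z
=\frac12\int_0^\infty(r\bar f\,')'\,h\,dr
=-\int_0^\infty\bar f\,'\,\gamma\,dr
=\int f\,d\nu_{\mu_N}.
\end{equation}
There is no boundary term at the origin, where $h=O(|\log r|)$ and
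$r\bar f\,'=O(r)$.

\step{B. End of the proof.}
Subtracting $N$ times (\ref{pot}) from (\ref{green}), we obtain
\[
Z_f:=\sum_{i=1}^Nf(\lambda_i)-N\int f\,d\nu_{\mu_N}
=\frac1{4\pi}\int\Delta f(z)\,X(z)\,d^2z .
\]
Write $\|\Delta f\|_1=\int|\Delta f|\,d^2z$. Jensen's inequality for the
probability measure $|\Delta f|\,d^2z/\|\Delta f\|_1$, followed by
(\ref{key}), gives
\[
\E\exp\Bigl(\frac{4\pi}{5}\,\frac{|Z_f|}{\|\Delta f\|_1}\Bigr)\le8N^2 .
\]
Since $4\pi/5>2$, Markov's inequality shows that for every invariant $\phi$,
every $N\ge2$ and every $u\ge0$,
\begin{equation}\label{rate}
\Prob\left(\Bigl|\int f\,dL_N-\int f\,d\nu_{\mu_N}\Bigr|
>\|\Delta f\|_1\,\frac{\log N+u}{N}\right)\le8e^{-2u}.
\end{equation}

Take $u=\log N$. By the Borel--Cantelli lemma,
$\int f\,dL_N-\int f\,d\nu_{\mu_N}\to0$ almost surely, however the matrices of
different sizes are coupled. This holds simultaneously for a countable family
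of $f$ that is uniformly dense among the continuous functions of compact
support. If $\mu_N\to\mu$ almost surely, then (\ref{cont}) shows that
$L_N\to\nu_\mu$ vaguely, almost surely. The convergence is weak because
$\nu_\mu$ has mass one. If $\mu_N\to\mu$ in probability, every subsequence has
a further subsequence along which it converges almost surely, and so
$L_N\to\nu_\mu$ in probability. In both cases bounded convergence gives
$\E L_N\to\nu_\mu$. This proves (i) and completes the proof of the theorem.
\hfill$\Box$

\medskip
The norm $\|\Delta f\|_1$ is unchanged by translating or dilating $f$. So
(\ref{rate}) also applies to test functions on small scales, anywhere in the
plane. Estimates of this kind in the interior of the ring, for matrices of
bounded norm, are the subject of \cite{BES}.

\section{The Disk, the Annulus and the Quartic Ensemble}

We now compare the theorem with the description of the phases of (\ref{prob})
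in \cite{FSZ}. Let $\tilde\rho$ denote the density of $\mu$.

\step{A. The disk.}
Suppose that $\tilde\rho(\sigma)\sim\kappa/(\pi\sqrt\sigma)$ as $\sigma\to0$,
with $\kappa>0$. Then $\av{1/\sigma}=\infty$ and the support is a disk. This
remains so when $\mu$ has further intervals, as in the two-interval phase of
the sextic ensemble simulated in \cite{FSZ}. Here $wF(w)\sim\kappa\sqrt{-w}$
as $w\uparrow0$, so (\ref{master}) gives $\gamma(r)\sim\kappa^2r^2$ as
$r\to0$. The central density $\lim_{r\to0}2\gamma(r)/r^2$ is therefore
$2\kappa^2$.

\step{B. The annulus and the transition.}
If the support of $\mu$ avoids the origin, then $\Rin>0$ and $\rho(\Rin)>0$.
If instead $\tilde\rho(\sigma)\sim c\sqrt\sigma$ at the origin, with $c>0$,
then $\av{\sigma^{-1}}$ is finite and $\av{\sigma^{-2}}$ is infinite. In this
critical case the hole already has a positive radius, and the density vanishes
at its edge. By (\ref{cont}), $\nu_\mu$ varies continuously through a
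transition whenever $\mu$ does.

\step{C. An explicit check.}
Take $V(\sigma)=2m^2\sigma+g\sigma^2$ with $g>0$ and $m^2\le-\sqrt{2g}$. Then
$\mu$ is the semicircle law of mean $-m^2/g$ and variance $1/(2g)$
\cite{FZ,FSZ}, whose Green's function obeys
\[
w-\frac1F=-\frac{m^2}{g}+\frac{F}{2g}.
\]
Equation (\ref{master}) gives $F=(\gamma-1)/r^2$ and $w-1/F=r^2$. Within the
ring we therefore have
\[
\gamma(r)=1+2m^2r^2+2gr^4,\qquad \rho(r)=4m^2+8gr^2 .
\]
The radii are $\Rin^2=(-m^2+\sqrt{m^4-2g}\,)/(2g)$ and $\Rout^2=-m^2/g$, in
agreement with \cite{FZ,FSZ}.

\appendix
\section{Appendix: The Hermitean Problem for Polynomial $V$}

The ensemble (\ref{prob}) is invariant, because $\phi\to W\phi$ preserves both
$\pdgp$ and Lebesgue measure. The eigenvalues of $\pdgp$ form a Dyson gas on
$[0,\infty)$, with joint density proportional to
\[
\prod_{i<j}(\sigma_i-\sigma_j)^2\ \prod_{j}e^{-NV(\sigma_j)} .
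\]
We quote the following standard facts, valid for every non-constant real
polynomial $V$ with positive leading coefficient. The functional
\[
\int V\,d\mu-\iint\log|\sigma-\sigma'|\,d\mu(\sigma)\,d\mu(\sigma')
\]
has a unique minimizer $\mu$ among the probability measures on $[0,\infty)$.
This minimizer has compact support and finite logarithmic energy, and hence no
atoms \cite[Theorem I.1.3]{ST}. The empirical measure $\mu_N$ of the gas
converges weakly to $\mu$, almost surely; this follows from the large deviation
principle at speed $N^2$ in \cite[Section 5.5]{HP}. None of these facts
restricts the number of intervals in the support of $\mu$.

This $\mu$ is the hermitean eigenvalue distribution that \cite{FZ,FSZ} take as
their starting point. All three parts of the theorem thus apply to
(\ref{prob}), with almost sure convergence and with $0\le\Rin<\Rout<\infty$.

\end{document}
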